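# Optimal Smoothed Complexity for Lagrangian Policies in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods for constrained Markov decision processes (CMDPs) repeatedly compute a policy that is greedy for the reward $r-\langle\lambda,c\rangle$. We ask how many different policies this step can return as the multiplier $\lambda$ varies. With two states and one constraint, the number can be exponential in the horizon $H$, even when the transitions are estimated from samples.

Noise in the rewards removes this behavior. With $S$ states, $d$ constraints, $\lambda\in[0,1]^d$ and Laplace noise of small scale $\sigma$, the largest possible expected number of greedy policies is
$$\Theta_d\big((SH)^d(H/\sigma)^{d/2}\big),$$
provided $S$ and $H$ are at least logarithmic in $H/\sigma$. The upper bound does not depend on the number of actions, and neither bound has a logarithmic factor.

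For one constraint, we also show that averaging primal-dual iterates state by state can violate the budget by $\Omega(H)$. After perturbation, this average approaches the usual trajectory-level mixture at a rate independent of the numbers of states and actions.

## 1 Introduction

The Lagrangian method reduces a CMDP [1] to a family of unconstrained MDPs. Liu, Li and Yang [12] use this reduction for online learning. Their analysis takes a union bound over the value functions that the primal step can produce. Since the multiplier is continuous, they round it to a finite net, following [19].

The policies themselves already form a finite set, because the greedy policy is piecewise constant in $\lambda$. The same pieces describe the exact trade-off between reward and cost.

These pieces also matter when policies are averaged. Algorithm 1 of [12] averages its iterates and draws an action from the average at each step. Its proofs use linearity of the value, which holds when one iterate is drawn for the whole episode. The two procedures can differ when a trajectory meets two states at which the iterates disagree. Both points lead to one question:

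*How many policies does the Lagrangian family of a CMDP contain, and how closely are their switching points packed?*

We prove the following.

- **Transition noise does not make the family small.** A two-state CMDP can have more than $2^{H-2}$ Lagrangian policies, and so can its empirical model (Theorem 1).
- **Reward noise does.** For $\lambda\in[0,U]^d$, the expected number of policies is $O_d\big((1+SH\sqrt{HU/\sigma})^d\big)$ (Theorem 2). At $U=1$, a matching lower bound holds even for the number of vertices of the reward–cost frontier (Theorem 3).
- **Reward noise justifies state-wise averaging.** Without noise, this averaging can fail for arbitrarily many iterations (Theorem 4). With noise, its expected total variation distance from the mixture after $T$ iterations is $O\big((H+H^2U/\sigma)T^{-1/8}\big)$ (Theorem 5).

**Notation.** Positive constants $c_d,C_d$ depend only on $d$ and may change between lines. We write $z_+=\max\{z,0\}$. For convex $F:\mathbb R^d\to\mathbb R$, the set of $\varepsilon$-subgradients is
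$$\partial_\varepsilon F(\lambda)=\{g:\ F(\nu)\ge F(\lambda)+\langle g,\nu-\lambda\rangle-\varepsilon\ \text{ for all }\nu\in\mathbb R^d\}.$$

## 2 Related Work

**Constrained and multi-objective MDPs.** Vaswani, Yang and Szepesvári [19] combine a net of multipliers with reward perturbation to create action gaps at the net points. Mixtures are usually converted to Markov policies through occupancy measures [6], or avoided by last-iterate methods [13].

Superpolynomial worst-case curves are known for parametric shortest paths [5] and multi-objective MDPs [10]. Exponentially many pieces also arise under participation constraints [21]. Christ and Yannakakis [7] show that lower bounds for policy iteration can survive perturbation. Our constructions adapt the sawtooth functions of Telgarsky [18] and Yarotsky [20].

**Smoothed analysis.** Smoothed analysis originates with Spielman and Teng [17]. The closest line of work counts Pareto-optimal solutions of binary programs [3, 15, 4]. For $m$ variables and $d$ perturbed objectives with quasiconcave densities bounded by $\phi$, Brunsch and Röglin [4] obtain $O(m^{2d}\phi^d)$. This covers deterministic MDPs, with $m=SAH$ and $\phi$ of order $1/\sigma$, and it counts all Pareto-optimal paths. It does not cover fractional occupancy measures.

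For one parameter, bounds linear in $1/\sigma$ are known for shortest paths [16] and for polyhedra with wide normal cones [8]. Bach and Huiberts [2] obtain a $\sigma^{-1/2}$ dependence for the simplex method, using two-dimensional shadows and a perturbed constraint matrix. We perturb only one objective and allow any fixed $d$. We know of no earlier bound for MDPs with exponent $d/2$, and no earlier matching lower bound.

## 3 Problem Setup

Fix an MDP with $S$ states, $A\ge2$ actions, horizon $H$ and step-dependent transitions. It may be a true or an empirical model. A *node* is $x=(h,s)$, the root is $x_0=(1,s_1)$, and a *pair* is $y=(x,a)$. Each pair has a reward $r_y\in\mathbb R$ and a cost vector $c_y\in[-1,1]^d$. In all our examples, unperturbed rewards and costs lie in $[0,1]$.

After the model is fixed, independent noise variables $\xi_y$ are added to the rewards. Let $V_x(\lambda)$ and $Q_y(\lambda)$ be the optimal values for the reward $r+\xi-\langle\lambda,c\rangle$. They are convex and piecewise affine in $\lambda$.

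For a deterministic Markov policy $\pi$, the values $V^\pi_x$ and $Q^\pi_y$ are affine in $\lambda$. Its advantage at $y=(x,a)$ is $\Delta^\pi_y=Q^\pi_y-V^\pi_x$. We call $\pi$ *greedy at $\lambda$* if it maximizes $Q_{x,a}(\lambda)$ at every node. Equivalently, $\Delta^\pi_y(\lambda)\le0$ for every $y$.

If $\pi$ does not use the pair $y$, then
$$\Delta^\pi_y(\lambda)=\xi_y-t^\pi_y(\lambda).\tag{1}$$
Here $t^\pi_y$ is affine, has a non-random gradient, and involves only the noise on pairs used by $\pi$.

We study two counts:

- $N_U$ is the number of policies that are greedy at some $\lambda\in[0,U]^d$.
- $M_U$ is the number of full-dimensional affine pieces of $V_{x_0}$ on $[0,U]^d$.

Each piece corresponds to a Pareto-optimal vertex of the polytope of achievable reward–cost vectors, and $M_U\le N_U$.

**Noise model.** A probability density $p$ is *$\sigma$-flat* if $p(t')\le e^{|t-t'|/\sigma}p(t)$ for all $t,t'$. The noise has *scale $\sigma$* if each $\xi_y$ has a density at most $1+1/A$ times a $\sigma$-flat density.

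Laplace noise, with density $e^{-|t|/\sigma}/(2\sigma)$, has scale $\sigma$. Gaussian noise with standard deviation $\sigma_0$ has scale $\sigma_0/\sqrt{2\log A}$. Laplace noise with $\sigma=\varepsilon/(2H\log(3A))$ changes policy values uniformly by at most $\varepsilon$ in expectation. Lemma 9 proves the last two statements.

**Primal-dual iterates.** For averaging, take $d=1$, costs in $[0,1]$ and a budget $b\in[0,H]$. Let $C(\pi)$ be the expected total cost. We use the inner loop of [12] on a fixed model, without rounding. Set $\lambda_1=0$, let $\pi_t$ be greedy at $\lambda_t$, and update
$$\lambda_{t+1}=\operatorname{clip}_{[0,U]}(\lambda_t+\eta g_t),\qquad g_t=C(\pi_t)-b,\qquad\eta=\frac{U}{H\sqrt T}.\tag{2}$$
The *mixture* $\pi^{\rm mix}$ draws one uniform index $t\in[T]$ per episode and follows $\pi_t$. The *state-wise average* $\pi^{\rm avg}$ draws a fresh index at every step, so it is Markov.

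## 4 Methodology

The usual way to count switches multiplies the density of a tie, about $1/\sigma$, by the speed at which the tied values separate, at most about $H$. With $d$ simultaneous ties, this gives a factor $\sigma^{-d}$. That calculation does not use the convexity of the value functions.

We first replace $d$ exact ties by $d$ ties up to $\sigma$. The Jacobian of this replacement is a determinant of cost advantages. An action within $\sigma$ of optimal supplies a $\sigma$-subgradient of the value function. The determinant is therefore at most the volume of a set of approximate subgradients.

That volume can be large at a particular multiplier. Its integral over all multipliers, however, scales as $\sigma^{d/2}$ for every Lipschitz convex function. This halves the exponent. A shift of the noise, in the style of Kalai and Vempala [11], then removes the dependence on $A$.

For the lower bound, one Bellman step can form both the maximum and the average of two value functions. This doubles the number of oscillations of their difference and divides its amplitude by about four. Starting from amplitude $H$, we obtain about $\sqrt{H/\sigma}$ oscillations before reaching the noise level. Each of $\Theta(SH)$ further nodes turns these oscillations into its own set of switches.

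For averaging, we weight each switch by the probability of reaching it. These probabilities sum to $H$ over all nodes, which removes the dependence on $S$.

## 5 Main Results and Analysis

The theorems are proved here, using lemmas proved in the appendices.

### 5.1 Bounds on the number of policies

Say that a function *alternates $m$ times at level $\alpha>0$* if its values at some $m+1$ increasing points of $[0,1]$ are alternately at least $\alpha$ and at most $-\alpha$.

**Theorem 1 (Exponential size under transition noise).** For each $H\ge2$, there is a CMDP with $S=A=2$, $d=1$ and transition probabilities in $\{0,\frac12,1\}$ such that $M_1>2^{H-2}$ without reward noise. This remains true if each fair transition is given any bias in $[\frac13,\frac23]$.

*Proof.* The states are $u$ and $v$, and the initial state is $u$. At step $H$, state $u$ has reward $\frac12$ and cost $1$. Put $\alpha_i=6^{-i}/2$. At step $H-i$, for $1\le i<H$:

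- the two actions at $u$ lead to $u$ and $v$, respectively;
- action $a$ at $v$ earns $\alpha_i$ and leads to $u$ with probability $q_{i,a}\in[\frac13,\frac23]$.

All other rewards and costs vanish. The differences $D_i=V_{(H-i,u)}-V_{(H-i,v)}$ satisfy $D_0=\frac12-\lambda$ and
$$D_i=\min_a\{(1-q_{i,a})(D_{i-1})_++q_{i,a}(-D_{i-1})_+\}-\alpha_i.$$
Thus $D_i=-\alpha_i$ where $D_{i-1}=0$, and $D_i\ge\alpha_i$ where $|D_{i-1}|\ge\alpha_{i-1}$. By continuity and induction, $D_i$ alternates $2^i$ times at level $\alpha_i$.

The root value is the maximum of two convex functions with difference $D_{H-2}$. By Lemma 8, it has a kink strictly between every two consecutive alternation points. ∎

By Hoeffding's inequality, the conclusion holds with probability at least $1-\delta$ in the empirical model built from at least $18\log(4H/\delta)$ samples per pair.

**Theorem 2 (Smoothed upper bound).** If the noise has scale $\sigma$, then for every model and every $U>0$,
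$$\mathbb E N_U\le C_d\left(1+SH\sqrt{HU/\sigma}\right)^d.$$

*Proof.* Call $(\pi,y_1,\dots,y_d)$ a *basis* if $\pi$ uses none of the pairs $y_i=(x_i,a_i)$ and the matrix $B$ with rows $\nabla\Delta^\pi_{y_i}$ is invertible. The set of bases is not random. Let $\lambda^\circ$ be the unique common zero of these $d$ advantages. Call the basis *active* if $\lambda^\circ\in[0,U]^d$ and $\pi$ is greedy at $\lambda^\circ$.

Fix nodes $x_1,\dots,x_d$, with repetitions allowed, and let $Z$ count the active bases with these nodes. We claim that
$$\mathbb E Z\le C_d(HU/\sigma)^{d/2}.\tag{3}$$
At the price of a factor $(1+1/A)^{dA}\le e^d$, we may assume that the noise densities at these nodes are $\sigma$-flat. Define
$$\mathcal N_x(\lambda)=\{a:Q_{x,a}(\lambda)\ge V_x(\lambda)-\sigma\},\qquad n_x(\lambda)=|\mathcal N_x(\lambda)|,$$
$$F=\sum_{i=1}^dV_{x_i},\qquad W(\lambda)=\operatorname{vol}\partial_{d\sigma}F(\lambda).$$

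Suppose that $\pi$ is greedy at $\lambda$ and $a_i\in\mathcal N_{x_i}(\lambda)$ for every $i$. For each $\theta\in[0,1]^d$, the affine function
$$\sum_i\big((1-\theta_i)V^\pi_{x_i}+\theta_iQ^\pi_{y_i}\big)$$
lies below $F$ everywhere and is within $d\sigma$ of $F$ at $\lambda$. Its gradient therefore belongs to $\partial_{d\sigma}F(\lambda)$. As $\theta$ varies, these gradients fill a parallelotope of volume $|\det B|$. Hence $|\det B|\le W(\lambda)$.

At each fixed $\lambda$, the greedy policy is almost surely unique (Lemma 7). Summing Lemma 1 over the bases gives
$$\mathbb E Z\le(2/\sigma)^d\int_{[0,U]^d}\mathbb E\Big[W(\lambda)\prod_in_{x_i}(\lambda)\Big]\,d\lambda.$$
Since $\prod_in_{x_i}\le\frac1d\sum_in_{x_i}^d$, Lemma 3 bounds the integrand by $C_d\mathbb E W(\lambda)$. The slopes of $F$ lie in $[-dH,dH]^d$. Lemma 2 therefore gives
$$\int_{[0,U]^d}W(\lambda)\,d\lambda\le(18d^2HU\sigma)^{d/2}$$
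for every realization of the noise. This proves (3).

Finally, each policy counted by $N_U$ is greedy on a nonempty polytope in the box. Choose a vertex of that polytope. It lies in the relative interior of a $k$-dimensional face of the box. On that face, it is determined by $k$ tight advantage constraints with independent gradients. These form an active basis for the $k$-cost problem obtained by absorbing the fixed coordinates of $\lambda$ into $r$.

A face with $k=0$ contributes one policy almost surely. For $k\ge1$, summing (3) over the $(SH)^k$ node tuples bounds its expected contribution by $C_k(SH\sqrt{HU/\sigma})^k$. Summing over the $3^d$ faces finishes the proof. ∎

**Corollary (The entire frontier).** Suppose that rewards and costs lie in $[0,1]$, and that all $d+1$ objectives receive independent Laplace noise of scale $\sigma\le1/\log(2SAH)$. Then the expected number of Pareto-optimal vertices is at most $C_d(SH)^d(H/\sigma)^{d/2}$.

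*Proof.* Each such vertex is uniquely optimal for some positive weighting of the reward and the negated costs. Normalize the largest weight to one, and treat that objective as the reward. Condition on the other objectives, and let $K$ be the maximum of $1$ and their absolute entries. After rescaling, Theorem 2 applies with $U=K$. Laplace tails and the assumption on $\sigma$ give $\mathbb EK^{d/2}\le C_d$. Sum over the $d+1$ choices of objective. ∎

**Theorem 3 (Matching lower bound).** Let $\sigma\le10^{-3}$ and $S,H\ge C_d\log(H/\sigma)$. There is a CMDP with two actions such that, for any independent noise variables with densities and $\mathbb E|\xi_y|\le\sigma$,
$$\mathbb E M_1\ge c_d(SH)^d(H/\sigma)^{d/2}.$$

*Proof.* First take $d=1$. Put $L=\lfloor H/2\rfloor$ and $p_i=3/(4^{i+2}-1)$. Then
$$p_0=\tfrac15,\qquad(1-p_i)p_{i-1}=4p_i.\tag{4}$$
Let $k\ge0$ be the largest integer with $p_kL\ge100\sigma$. Thus $2^k=\Theta(\sqrt{H/\sigma})$.

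*Construction.* Both actions have the same effect unless specified otherwise.

- States $u_0,v_0,v_+$ are absorbing. In each of the last $L$ steps, $u_0$ has reward $\frac12$ and cost $1$, and $v_+$ has reward $1$. All other rewards and costs vanish.
- For $1\le i\le k$, state $u_i$ moves to $v_0$ with probability $p_i$. Otherwise it moves to $u_{i-1}$ or $v_{i-1}$, as selected by the action.
- For $1\le i\le k$, state $v_i$ moves to $v_+$ with probability $p_i$. Otherwise it moves uniformly to $u_{i-1}$ or $v_{i-1}$.
- Each of $m$ *test states* moves to $u_k$ or $v_k$, as selected by the action.
- The initial state moves to a uniform element of the set consisting of itself and the test states.

The assumption on $S$ permits $m\ge S/2$.

*Oscillations survive the noise.* Fix a test node at a step $h$ with $2\le h\le H-L-k$. There are at least $H/4$ such steps. At step $h+k+1-i$, let $D_i$ be the value of $u_i$ minus that of $v_i$, and let $G_i$ be the value of $v_+$ minus that of $v_0$. The $G_i$ do not depend on $\lambda$.

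Each node satisfies $\mathbb E\max_a|\xi_{x,a}|\le2\sigma$. Consequently,
$$D_0(\lambda)=L(\tfrac12-\lambda)+\delta,\qquad G_0=L+\delta',$$
where $\mathbb E|\delta|,\mathbb E|\delta'|\le4H\sigma$. Also $\mathbb E|G_i-G_0|\le4i\sigma$.

The Bellman equations give
$$D_i=\tfrac12(1-p_i)|D_{i-1}|-p_iG_{i-1}+R_i,\qquad\mathbb E\sup_\lambda|R_i|\le4\sigma.$$
Compare this with the recursion $D_0^*=D_0$ and $D_i^*=\frac12(1-p_i)|D_{i-1}^*|-p_iG_0$. The errors $E_i=\sup_\lambda|D_i-D_i^*|$ satisfy
$$\mathbb EE_i\le\tfrac12\mathbb EE_{i-1}+4(i-1)p_i\sigma+4\sigma\le\tfrac12\mathbb EE_{i-1}+5\sigma.$$
Thus $\mathbb EE_k\le10\sigma$.

Let $X$ be the difference of the two noise variables at the test node. Its action values differ by $D_k+X$. By Markov's inequality, with probability at least $1-96\sigma-12/75>\frac12$,
$$|\delta|,|\delta'|\le L/4,\qquad E_k+|X|<75\sigma.$$
On this event, $D_0^*$ takes both values $\pm p_0G_0$ on $[0,1]$. By (4), the $i$th step of the comparison recursion sends $\pm p_{i-1}G_0$ to $p_iG_0$, and sends $0$ to $-p_iG_0$. Hence $D_k^*$ alternates $2^k$ times at level $p_kG_0\ge75\sigma$. It follows that $D_k+X$ has at least $2^k$ zeros in $(0,1)$.

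*The zeros give distinct kinks.* The variable $X$ has a density and is independent of $D_k$ and of the action values at all other test nodes. Almost surely, the zeros are therefore finite in number, and no two test nodes share a zero. By Lemma 8, each zero is a kink of the corresponding value function.

The root value is a constant plus a positive combination of the convex values of the test nodes at steps $2,\dots,H$. It inherits all their kinks, so
$$\mathbb EM_1\ge m\cdot\frac H4\cdot2^{k-1}=\Omega\big(SH\sqrt{H/\sigma}\big).$$

*Several constraints.* Take $d$ copies sharing the initial state, each with $m\ge S/(2d)$ test states. Copy $j$ uses only cost coordinate $j$. Up to a constant, the root value is a sum of independent random functions of the separate coordinates $\lambda_j$. Its number of pieces is the product of their numbers of pieces. ∎

For two actions, Theorems 2 and 3 also match under Gaussian noise. For example, estimating each reward from $n$ observations with standard Gaussian errors gives the worst-case order $(SH^{3/2})^dn^{d/4}$, within the range of Theorem 3.

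### 5.2 State-wise averaging

**Theorem 4 (Failure without noise).** For every $H\ge4$, there is a two-state CMDP with $b=(H-1)/2$ such that, for $U=1$ and every $T\ge4$, iteration (2) without noise gives
$$C(\pi^{\rm mix})\le b+H/\sqrt T,\qquad C(\pi^{\rm avg})\ge H-2.$$

*Proof.* The initial state has zero reward and cost. There the agent may wait, or enter an absorbing state with reward $1/e$ and cost $1$ per step. At steps before $H$, a greedy policy enters if $\lambda<1/e$ and waits if $\lambda>1/e$.

The iterates are algebraic numbers, so they never equal $1/e$. They move toward $1/e$ in steps of size $\eta b<\frac14$ and are never clipped. Hence $\eta\sum_tg_t=\lambda_{T+1}\in[0,1]$. The upper limit proves the first claim. The lower limit shows that at least half of the iterates enter. Therefore
$$C(\pi^{\rm avg})\ge\sum_{h=2}^H(1-2^{-(h-1)})\ge H-2.\qquad∎$$

**Theorem 5 (Convergence with noise).** Fix a model with one cost in $[0,1]$ and a budget $b\in[0,H]$. Add Laplace noise of scale $\sigma$ to the rewards, and put $\Gamma=H^2U/\sigma$. Let $\mathrm{TV}$ be the total variation distance between the trajectory laws of $\pi^{\rm avg}$ and $\pi^{\rm mix}$. Then
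$$\mathbb E\,\mathrm{TV}\le150(H+\Gamma)T^{-1/8}.$$

*Proof.* The numbers $C(\pi)$ do not depend on the noise, so all possible iterates lie in a non-random finite set. Almost surely, the greedy policy is unique at each of them.

Lemmas 5 and 6 provide nonnegative random variables $Z_\theta,Y_\ell$ with
$$\mathbb EZ_\theta\le6\Gamma\theta/H,\qquad\mathbb EY_\ell\le72\Gamma^2\ell/U,\tag{5}$$
and the following property. Suppose that all but a fraction $f$ of the iterates lie in a closed interval $J\subseteq[0,U]$. If $J$ has length at most $\ell$, then
$$\mathrm{TV}\le2Hf+Y_\ell.\tag{6}$$
If its endpoints are iterates whose costs differ by at most $G$, then
$$\mathrm{TV}\le2Hf+G/\theta+Z_\theta.\tag{7}$$

Let $\lambda^*$ minimize $V_{x_0}(\lambda)+\lambda b$ on $[0,U]$. By convexity, $g_t\ge0$ to its left and $g_t\le0$ to its right. Each step has length at most $\eta H$. The iterates are therefore nondecreasing until they enter
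$$J^*=[\lambda^*-\eta H,\lambda^*+\eta H]\cap[0,U],$$
and they never leave this interval. Call the iterates before entry *early*. Their gradients are nonnegative and sum to at most $U/\eta=H\sqrt T$. Put $\rho=T^{-1/8}$.

*Case 1: every early iterate has $g_t>H\rho^3$.* At most a fraction $\rho$ of the iterates are early. Applying (6) to $J^*$ gives
$$\mathrm{TV}\le2H\rho+Y_{2\eta H}.$$

*Case 2: some early iterate has $g_t\le H\rho^3$.* All iterates in $J^*$ lie to its right, so they also have $g_t\le H\rho^3$. Thus $\frac1T\sum_t(g_t)_+\le H\rho^4+H\rho^3$.

Since an early iterate exists, $\lambda^*>\eta H$, and clipping at zero never occurs. Hence $\eta\sum_tg_t\ge\lambda_{T+1}\ge0$, which gives $\frac1T\sum_t|g_t|\le4H\rho^3$.

All but a fraction $4\rho$ of the iterates therefore have $|g_t|\le H\rho^2$. Apply (7) to the interval spanned by these iterates, with $\theta=H\rho$, to get
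$$\mathrm{TV}\le8H\rho+2\rho+Z_{H\rho}.$$
If there are no such iterates, then $4\rho\ge1$ and this bound is trivial.

Combining the cases with (5) yields
$$\mathbb E\,\mathrm{TV}\le10H\rho+6\Gamma\rho+144\Gamma^2\rho^4.$$
This proves the theorem when $\Gamma\rho\le1$. Otherwise the claim is trivial. ∎

For rewards in $[0,1]$, the two policies' unperturbed reward values and their cost values each differ by at most $H\cdot\mathrm{TV}$. Guarantees for the mixture thus transfer to a Markov policy formed without occupancy weights.

Theorem 5 concerns the inner loop on a fixed model. It does not address averaging across the changing models of an online learner, and we have not optimized its exponent. Likewise, Theorem 3 establishes tightness at $U=1$ and leaves the dependence on large $U$ open.

## Appendix A: Counting Analysis

We use the notation from the proof of Theorem 2.

**Lemma 1 (From ties to near ties).** Fix a basis whose variables $\xi_{y_1},\dots,\xi_{y_d}$ have $\sigma$-flat densities. Let $\psi(\lambda)\ge0$ be measurable, and allow it to depend on all the other noise variables. Then
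$$\mathbb E[\psi(\lambda^\circ)\mathbf 1\{\text{active}\}]\le(2/\sigma)^d|\det B|\int_{[0,U]^d}\mathbb E[\psi(\lambda)\mathbf 1_{\mathcal E(\lambda)}]\,d\lambda,$$
where $\mathcal E(\lambda)$ is the event that $\pi$ is greedy at $\lambda$ and $a_i\in\mathcal N_{x_i}(\lambda)$ for every $i$.

*Proof.* Condition on the other noise variables. By (1), this fixes the functions $t_i=t^\pi_{y_i}$. It also fixes the set $D$ of points in the box where all other advantages are nonpositive.

The basis is active exactly when $(\xi_{y_i})_i=(t_i(\lambda))_i$ for some $\lambda\in D$. By an affine change of variables, the conditional expectation on the left is
$$|\det B|\int_D\psi(\lambda)\prod_ip_i(t_i(\lambda))\,d\lambda,$$
where $p_i$ is the density of $\xi_{y_i}$. Flatness gives
$$\Pr(t-\sigma\le\xi_{y_i}\le t)\ge(1-e^{-1})\sigma p_i(t)\ge\tfrac12\sigma p_i(t).$$
For $\lambda\in D$, the event $\mathcal E(\lambda)$ says exactly that $t_i(\lambda)-\sigma\le\xi_{y_i}\le t_i(\lambda)$ for all $i$. Independence finishes the proof. ∎

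**Lemma 2 (Volume of approximate subgradients).** Let $F$ be a maximum of finitely many affine functions with slopes in $[-L,L]^d$. Then
$$\int_{[0,U]^d}\operatorname{vol}\partial_\varepsilon F(\lambda)\,d\lambda\le(18LU\varepsilon)^{d/2}.$$

*Proof.* Letting $\nu$ tend to infinity along the coordinate axes shows that $\partial_\varepsilon F(\lambda)\subseteq[-L,L]^d$. The integral is the $2d$-dimensional volume of
$$\{(\lambda,g):\lambda\in[0,U]^d,\ g\in\partial_\varepsilon F(\lambda)\}.$$
Use Minty's change of variables [14], $z=g+(L/U)\lambda$. It preserves volume, and $z\in[-L,2L]^d$.

Suppose that two points $(\lambda,g)$ and $(\nu,g')$ of the set have the same $z$. Adding their subgradient inequalities gives
$$2\varepsilon\ge\langle g-g',\nu-\lambda\rangle=(L/U)\|\nu-\lambda\|_2^2.$$
Each slice with fixed $z$ therefore lies in a cube of side $\sqrt{2\varepsilon U/L}$. The total volume is at most $(3L)^d(2\varepsilon U/L)^{d/2}$. ∎

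**Lemma 3 (Few near-greedy actions).** If the noise densities at node $x$ are $\sigma$-flat, then for every fixed $\lambda$,
$$\mathbb E[n_x(\lambda)^dW(\lambda)]\le C_d\,\mathbb EW(\lambda).$$

*Proof.* Fix a set $I$ of $j\le d$ actions. Increase $\xi_{x,a}$ by $\sigma$ for each $a\in I$, and mark the resulting quantities with a prime.

A trajectory visits $x$ at most once, so $F\le F'\le F+d\sigma$. Hence $\partial_{d\sigma}F(\lambda)\subseteq\partial_{2d\sigma}F'(\lambda)$. Shrinking the latter set by a factor of two toward an exact subgradient of $F'$ maps it into $\partial_{d\sigma}F'(\lambda)$. Therefore $W\le2^dW'$.

If $I\subseteq\mathcal N_x(\lambda)$ before the shift, then $I$ is a set of $j$ best actions afterward. The shift changes the joint density by a factor of at most $e^j$. Thus
$$\mathbb E[W\mathbf 1\{I\subseteq\mathcal N_x(\lambda)\}]\le2^de^j\,\mathbb E[W\mathbf 1\{I\text{ is a set of }j\text{ best actions}\}].$$
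Almost surely, only one set of size $j$ qualifies on the right. Summing over $I$ gives $\mathbb E[\binom{n_x}{j}W]\le2^de^j\mathbb EW$. Now use $n^d\le\sum_{j=1}^dj^d\binom nj$. ∎

## Appendix B: Primal-dual Averaging Analysis

Assume the setting of Theorem 5. Let $\Sigma\subseteq[0,U]$ be the finite set of switching points from Lemma 7. At $\mu\in\Sigma$, two pairs tie at one node. Let $w_\mu$ be the probability that either greedy policy reaches that node. Let $\beta_\mu\le H$ be the absolute difference between the two pairs' expected remaining costs. The cost of the greedy policy drops by $w_\mu\beta_\mu$ at $\mu$. Put
$$w(J)=\sum_{\mu\in\Sigma\cap J}w_\mu,\qquad Z_\theta=\sum_{\mu\in\Sigma}w_\mu\mathbf 1\{\beta_\mu\le\theta\}.$$

A node is *ambiguous on an interval $J$* if two actions tie for its maximum at some $\lambda\in J$. Every other node has the same unique greedy action throughout $J$.

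Fix $\ell>0$ and write $J_\lambda=[\lambda-\ell,\lambda+\ell]\cap[0,U]$. Let $\chi_y(\lambda)$ be the probability of visiting a later node ambiguous on $J_\lambda$, after playing $y$ and then acting greedily at $\lambda$. This probability does not depend on tie-breaking, and it involves only noise at steps after that of $y$. Define
$$Y_\ell=\sum_{\mu\in\Sigma}\ \sum_{y\text{ tied at }\mu}w_\mu\chi_y(\mu).$$

**Lemma 4 (Weighted switches).** Let $\psi_y(\lambda)\ge0$ depend only on $\lambda$ and on noise at steps after that of $y$. Let $w_x(\lambda)$ be the probability that the greedy policy $\pi^\lambda$ reaches $x$. Then
$$\mathbb E\sum_{\mu:\,\beta_\mu\le\theta}\ \sum_{y\text{ tied at }\mu}w_\mu\psi_y(\mu)\le\frac{6\theta}\sigma\int_0^U\mathbb E\sum_xw_x(\lambda)\psi_{x,\pi^\lambda(x)}(\lambda)\,d\lambda.$$

*Proof.* Each term on the left corresponds to an active basis $(\pi,y)$ with $|B|\le\theta$. The reaching probabilities of a fixed policy are not random. Lemma 1 therefore bounds the left side by
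$$\frac{2\theta}\sigma\int_0^U\sum_{x,a}\mathbb E[\mathbf 1\{a\in\mathcal N_x(\lambda)\}w_x(\lambda)\psi_{x,a}(\lambda)]\,d\lambda.$$
On the event $a\in\mathcal N_x(\lambda)$, increasing $\xi_{x,a}$ by $\sigma$ makes $a$ greedy and leaves $\psi_{x,a}$ unchanged.

The shift does not decrease $w_x(\lambda)$. Indeed, among nodes at that step it changes only $V_x$, by some $\delta\ge0$. The objective for the earlier decisions thus gains $\delta$ times the probability of reaching $x$. If $\delta>0$, adding the optimality inequalities for the old and new decisions proves the claim. If $\delta=0$, the earlier decisions are unchanged.

The shift changes the density by a factor of at most $e$. Sum over $a$ and use $2e<6$. ∎

**Lemma 5 (Coupling).** A policy greedy somewhere in a closed interval $J\subseteq[0,U]$ visits a node ambiguous on $J$ with probability at most $w(J)$. If $J$ has length at most $\ell$, it visits at least two such nodes with probability at most $Y_\ell$. Consequently, (6) and (7) hold.

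*Proof.* Couple all policies by drawing an independent successor for every pair in advance. Let $\pi$ be greedy at $\lambda\in J$.

Suppose its trajectory meets an ambiguous node. Among the switches in $J$ at nodes of this trajectory, choose $\mu$ closest to $\lambda$. No action on the trajectory changes strictly between $\lambda$ and $\mu$, so the greedy policies at $\mu$ also reach the switching node. A union bound over $\mu$ proves the first claim.

Suppose the trajectory meets two ambiguous nodes. Let $y$ be the pair played at the first. This pair is tied at some $\mu\in J$, namely the switch of that node in $J$ closest to $\lambda$. Greedy policies at $\mu$ agree with $\pi$ at all unambiguous nodes. They therefore reach the first node and, after playing $y$, reach the second. These two events use independent successor draws, and $J\subseteq J_\mu$. A union bound over $(\mu,y)$ gives $Y_\ell$.

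To compare the two averages, first condition their random indices to satisfy $\lambda_t\in J$. This costs at most $(H+1)f\le2Hf$ in total variation; the case $f=1$ is trivial. All remaining policies follow the same path until its first ambiguous node. Give the mixture the index that the state-wise average draws there. This index has the correct law and is independent of the successor draws. The trajectories then agree unless the mixture meets a second ambiguous node.

The second claim now gives (6). The first gives $\mathrm{TV}\le2Hf+w(J)$. Under the hypothesis of (7), we have $\sum_{\mu\in\Sigma\cap J}w_\mu\beta_\mu\le G$, so $w(J)\le G/\theta+Z_\theta$. ∎

**Lemma 6.** The bounds (5) hold.

*Proof.* Since $\sum_xw_x(\lambda)=H$, Lemma 4 with $\psi=1$ gives $\mathbb EZ_\theta\le6\theta HU/\sigma$. In particular, $\mathbb Ew([0,U])=\mathbb EZ_H\le6\Gamma$.

Next take $\psi=\chi$ and $\theta=H$. For each step, the sum of $w_x(\lambda)\chi_{x,\pi^\lambda(x)}(\lambda)$ over its nodes is the probability of later visiting a node ambiguous on $J_\lambda$. By Lemma 5, this is at most $w(J_\lambda)$. Hence
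$$\mathbb EY_\ell\le\frac{6H^2}\sigma\,\mathbb E\int_0^Uw(J_\lambda)\,d\lambda\le\frac{12H^2\ell}\sigma\,\mathbb Ew([0,U])\le\frac{72\Gamma^2\ell}U.\qquad∎$$

## Appendix C: Useful Lemmas

**Lemma 7 (Generic ties).** Suppose that all noise variables have densities. At each fixed $\lambda$, the action values at every node are almost surely distinct. For $d=1$, almost surely only finitely many multipliers have more than one greedy policy. At each of them there are exactly two, they differ at one node, and one is greedy on each side.

*Proof.* Given the later noise, the action values at a node are independent and have densities. This proves the first claim.

For $d=1$, fix $\pi$ and use (1). Almost surely, no advantage of an unused pair vanishes identically. Also, no two such advantages have a common zero, since that would confine their two noise variables to a line. There are finitely many policies, so these statements hold for all of them at once. At a switch, the single tied advantage changes sign, while those of all other unused pairs are negative. ∎

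**Lemma 8 (Kinks).** Let $f,g$ be convex. If $\max\{f,g\}$ is affine on an open interval containing a point where $f=g$, then $f=g$ throughout that interval.

*Proof.* On the interval, $f-\max\{f,g\}$ is convex and attains its maximum, zero, at an interior point. It is therefore identically zero. The same holds for $g$. ∎

**Lemma 9 (Noise).** Gaussian noise with standard deviation $\sigma_0$ has scale $\sigma_0/\sqrt{2\log A}$. For Laplace noise of scale $\sigma$, the largest absolute change in a policy's root value has expectation at most $2\sigma H\log(3A)$.

*Proof.* For the first claim, we use the Laplace–Gaussian construction of [9]. Let $\varphi$ be the standard normal density and $R=\sqrt{2\log A}$. Replace $\varphi(t)$ for $|t|>R$ by $\varphi(R)e^{-R(|t|-R)}$. The resulting function dominates $\varphi$, has an $R$-Lipschitz logarithm, and has integral at most $1+2\varphi(R)/R\le1+1/A$. Normalize and rescale.

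For the second claim, let $X_x$ be the optimal value when the reward is $\xi$ alone. We have $\mathbb Ee^{\xi_y/(2\sigma)}=4/3$. Independence and Jensen's inequality give
$$\mathbb Ee^{X_x/(2\sigma)}\le\frac{4A}3\max_{x'}\mathbb Ee^{X_{x'}/(2\sigma)},$$
where $x'$ ranges over the next step. Thus $\mathbb Ee^{X_{x_0}/(2\sigma)}\le(4A/3)^H$. The same holds for the reward $-\xi$. Another application of Jensen's inequality bounds the required expectation by $2\sigma\log\big(2(4A/3)^H\big)\le2\sigma H\log(3A)$. ∎
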